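\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\EB}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prog}{\operatorname{prog}}
\allowdisplaybreaks

\begin{document}
\title{MS-SlimFL: Near-Minimax Federated Learning over Slimmable Neural Networks with Unreliable Uplinks and Downlinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Slimmable federated learning (SlimFL) trains a width-adjustable network over fading uplinks using superposition coding (SC). Its convergence theorem gives an $\mathcal O(1/T)$ bound that does not improve with the number of devices $K$, diverges when the weak SC layer is rarely decoded, and requires a perfect downlink. This paper removes these three limitations. We propose multi-scale SlimFL (\textit{MS-SlimFL}), which combines frequent gradient corrections from a few devices with rare corrections from many. Let the strong uplink layer and the downlink be decoded independently with probabilities $p$ and $q$. For a $\mu$-strongly convex objective with condition number $\kappa$, gradient variance $\delta$, and $E$ local gradients per round, the error after $T$ rounds is an exponentially decaying transient plus a term of order
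$\frac{\delta}{\mu KET}\big(1+\frac{\sqrt\kappa}{pT}\big)\big(1+\frac{\sqrt\kappa}{qT}\big)$,
for arbitrarily non-IID data. A converse for all randomized algorithms shows that this term is optimal up to an absolute constant. We also show that the optimal time constant of the transient is $\sqrt\kappa+(1+\sqrt{\kappa/K})/\min\{p,q\}$, within a factor $\mathcal O(\log^2K)$ in general and within an absolute constant in several regimes, including a perfect downlink. Hence the weaker link, and not the round-trip probability $pq$, sets the speed of convergence.
\end{abstract}

\section{Introduction}\label{sec:1}
\subsection{Background and Motivation}
\IEEEPARstart{E}{dge} devices that take part in federated learning (FL) differ in their data, energy budgets, and channels. SlimFL, due to Yun \emph{et al.}~\cite{slimfl}, addresses these differences with a slimmable neural network (SNN). The left half (LH) of the parameters is a model on its own, and the right half (RH) completes it to full width. Each device superimposes the two halves on its uplink. By successive decoding (SD), the server recovers the strong layer with probability $p_1$ and both layers with probability $p_2\le p_1$.

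For $L$-smooth and $\mu$-strongly convex losses, the main result \cite[Theorem~1]{slimfl} reads
\begin{equation}\label{eq:old}
\EB[F(\theta_t)]-F^*\le\frac L\mu\cdot\frac{\mu L\Delta_1+2B}{\mu t+2L-\mu},\qquad
B=4\delta\Big(\frac1{p_1}+\frac1{p_2}\Big)(w_1^2+w_2^2),
\end{equation}
where $\Delta_1$ is the initial squared distance to the optimum and $w_1,w_2$ weight the two widths. It is derived with a perfect downlink, with the numbers of decoded segments replaced by their means, and with one local gradient per round.

It is natural to ask which features of (\ref{eq:old}) are imposed by the channel and which by the algorithm. The question is hardest when the downlink also fades. A device must then hear the current model before it can report on it. When $s$ is small, only about $Kpqs^2$ devices complete such a round trip within $s$ rounds. A short wait gives a poor estimate of the gradient, while a long wait leaves time for few updates. We resolve this conflict by using all dyadic waiting times in one accelerated method.

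\subsection{Contributions}
\begin{itemize}
\item We design MS-SlimFL (\textbf{Algorithm~\ref{alg:stage}}). It keeps the objective, the local gradients, and the SC uplink of SlimFL, and changes what is exchanged and how it is aggregated.
\item We prove its convergence without the three simplifications above (\textbf{Theorem~\ref{thm:upper}}). In the setting of (\ref{eq:old}), the noise term improves by a factor of order at least $\kappa K$ for $T\ge\kappa$, and eventually by $\kappa K/p_2$. The initial error decays exponentially, and $p_2=0$ is allowed.
\item We prove a converse for all randomized algorithms, even with unlimited message sizes (\textbf{Theorem~\ref{thm:lower}}). The resulting round complexity (\textbf{Corollary~\ref{cor}}) contains a cube-root term that matters only when both links are unreliable.
\end{itemize}

\subsection{Organization}
Sec.~\ref{sec:2} reviews earlier work. Sec.~\ref{sec:3} states the learning problem, and Sec.~\ref{sec:4} gives the channel model and the algorithm. Sec.~\ref{sec:5} contains the results, and Sec.~\ref{sec:6} concludes. The proofs are in the appendices. Table~\ref{tab} collects the notation. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

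\begin{table}[t]
\caption{List of Notations}\label{tab}
\centering
\begin{tabular}{c|l}
\toprule
\textbf{Symbol}&\textbf{Description}\\\midrule
$K,\ T,\ E$&Devices, rounds, and stochastic gradients per device per round\\
$\Xi_i,\ w_i$&Mask and training weight of the $i$-th width\\
$L,\ \mu,\ \kappa$&Smoothness, strong convexity, and $\kappa=L/\mu$\\
$\delta,\ \Delta$&Average gradient variance and bound on the initial optimality gap\\\midrule
$p=p_1,\ p_2$&Probability of decoding the strong uplink layer, and both layers\\
$q$&Probability of decoding the downlink\\
$r,\ \bar r$&$\min\{p,q\}$ and $\max\{p,q\}$\\
$\Gamma(s)$&$(1+\frac1{ps})(1+\frac1{qs})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:2}
\subsection{Federated Learning over Unreliable Channels}
Rates of order $1/T$ are known for FL with uplink outages~\cite{salehi}, and with additive noise on both links under suitable power control~\cite{wei}. Hu \emph{et al.}~\cite{hu} treat downlink decoding failures. They assume bounded staleness and a perfect uplink, and obtain convergence to a neighborhood of the optimum.

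Sharper rates come from work on client sampling and unbiased compression. That work assumes reliable broadcasts. For comparison, we grant this and regard a round trip as sampling with probability $pq$, or as a compressor with variance parameter $1/(pq)-1$. Up to logarithmic factors, the numbers of rounds needed for accuracy $\varepsilon$ are then
\begin{align}
&\frac{\delta}{\mu KEpq\,\varepsilon}+\kappa+\frac1{pq}&&\text{for SCAFFOLD~\cite{scaffold}},\nonumber\\
&\frac{\delta}{\mu KE\varepsilon}+\frac{\sqrt\kappa}{pq}&&\text{for NEOLITHIC~\cite{neolithic}},\nonumber\\
&\sqrt\kappa+\frac{1+\sqrt{\kappa/K}}{pq}&&\text{for ADIANA, as analyzed in~\cite{adiana}, when }\delta=0.\label{eq:adiana}
\end{align}
Repeating each message until all devices are heard replaces $pq$ by $r$ in the second line.

The closest work is that of He, Huang, and Yuan~\cite{adiana}. They also prove a nearly matching lower bound for linear-spanning methods with independent compressors. For $q=1$ and $\delta=0$, our time constant is theirs. A square-root interaction between gradient noise and uplink cost was found by Tyurin \emph{et al.}~\cite{shadow} for nonconvex problems with identical local losses. To our knowledge, neither the replacement of $pq$ by $r$ in (\ref{eq:adiana}) nor the optimal noise term for two unreliable links was known.

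\subsection{Acceleration, Variance Reduction, and Lower Bounds}
Our server update is Nesterov's method~\cite{nesterov}, with the pull toward an anchor of Katyusha~\cite{katyusha} and the random anchor refresh of~\cite{loopless}. Nested anchors appear in nonconvex variance reduction~\cite{snvrg}, and the gradient table is that of SAGA~\cite{saga}. Zhang and Jaillet~\cite{mt} control outdated information in a primal-dual method by mixing proximal terms from several time scales, and we use the same device. Restarts~\cite{gl} and batching with repeated transmission~\cite{neolithic,shadow} are also known. Our contribution is to couple nested anchors with acceleration so that the costs of the levels add instead of multiplying, and to match the levels to the two channels.

The converse combines chains split among devices~\cite{as,adiana}, random rotations with flat regions~\cite{ws}, smoothing by infimal convolution~\cite{gn}, and oracles that reveal the next direction with small probability~\cite{arjevani,wbss}. The new step is to force a downlink success, an informative sample, and an uplink success at the same device for each direction.

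\section{SNN Model and Local Training}\label{sec:3}
The parameter $\theta$ consists of LH and RH segments of equal size. The mask $\Xi_1$ keeps the LH, and $\Xi_2$ keeps both. Device $k$ has a loss $F^k$. Superposition training (ST), with weights $w_1,w_2>0$ summing to one, uses
\[
f_k(\theta)=\sum_{i=1}^2w_iF^k(\theta\odot\Xi_i),\qquad F(\theta)=\frac1K\sum_{k=1}^Kf_k(\theta).
\]
As in the analysis of~\cite{slimfl}, the distillation loss of the half-width model is replaced by its ordinary loss. Then $\nabla F$ is the mean of the aggregated SlimFL gradient, so $F$ is the objective in (\ref{eq:old}). A \emph{query} at $\theta$ draws a fresh independent sample $\zeta$ and returns the ST gradient
\[
g^k(\theta,\zeta)=\sum_{i=1}^2w_i\,\Xi_i\odot\nabla F^k(\theta\odot\Xi_i,\zeta),
\]
where $\nabla F^k(\cdot,\zeta)$ denotes a stochastic gradient oracle for $F^k$. All parties know the initial model $\theta_0$.

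\section{Multi-Scale Aggregation with Superposition Coding \& Successive Decoding}\label{sec:4}
\subsection{Communication over Two Unreliable Links}
\subsubsection{Wireless Systems}
A round has three parts. First, the server broadcasts, and each device decodes the broadcast with probability $q>0$. Second, each device makes up to $E$ queries. Third, each device sends two SC layers, each of the size of one segment. The server decodes the strong layer with probability $p=p_1>0$, and both layers with probability $p_2\in[0,p_1]$. Channel outcomes are independent across devices, rounds, and directions, and are independent of the samples. The setting of~\cite{slimfl} is $q=E=1$.

\subsubsection{Probes}
A \emph{probe with window $s$} lasts $5s$ rounds. The server broadcasts one or two points for $s$ rounds. In the next $2s$ rounds, each device that decoded them averages $Es$ queries at each point $a$, obtaining $\hat g^k(a)$. It then sends one vector for $2s$ rounds. The LH occupies the strong layer in the first $s$ of these rounds, and the RH occupies it in the others. Each segment therefore arrives with probability
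\[
\pi(s)=\big(1-(1-q)^s\big)\big(1-(1-p_1)^s(1-p_2)^s\big).
\]
Since $(1-u)^s\le1/(1+us)$ for $u\in[0,1]$,
\begin{equation}\label{eq:Gamma}
\frac1{\pi(s)}\le\Gamma(s)=\Big(1+\frac1{ps}\Big)\Big(1+\frac1{qs}\Big).
\end{equation}

Let $\Omega_k$ be the mask of the segments received from device $k$. The server keeps a table $h=(h_1,\dots,h_K)$ of past gradients. In a \emph{difference probe} the devices send $\hat g^k(a)-\hat g^k(a')$, and in a \emph{table probe} they send $\hat g^k(a)$. The server forms, respectively,
\begin{align*}
\mathsf{Diff}(a,a';s)&=\frac1{K\pi(s)}\sum_k\Omega_k\odot\big(\hat g^k(a)-\hat g^k(a')\big),\\
\mathsf{Tab}(a;s)&=\frac1K\sum_kh_k+\frac1{K\pi(s)}\sum_k\Omega_k\odot\big(\hat g^k(a)-h_k\big).
\end{align*}
After a table probe, the received segments overwrite the corresponding table entries.

Probes need no acknowledgments, and devices store no vectors between probes. The uplink payload is that of SlimFL. A broadcast carries up to two models. If $q=1$, one model per broadcast suffices, since $a'$ can be sent while the devices work on $a$.

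\subsection{MS-SlimFL Operations}
Let $K\ge2$ and $\kappa\ge2$. The latter can always be arranged by increasing $L$. Set
\[
\eta=\frac1{20\sqrt\kappa},\qquad N=\Big\lceil\frac{300}\eta\Big\rceil,\qquad
\Lambda=\max\Big\{1,\Big\lceil\log_2\min\Big\{\sqrt K,\frac1{\bar r}\Big\}\Big\rceil\Big\},
\]
\[
m_0=\Big\lceil\frac{14}{r\sqrt{\min\{K,\kappa\}}}+\frac{\Lambda^2}{\sqrt{Kpq}}\Big\rceil .
\]
Training proceeds in stages, each with an integer base window $m\ge m_0$. Let $J\ge1$ be the least integer with $2^Jm\ge7/r$. For the levels $j=0,\dots,J$, define
\begin{equation}\label{eq:weights}
s_j=2^jm,\quad
\beta_j=\max\Big\{2^{-j/4},\,2^{-(J-j)/4},\,\frac{\mathbf 1\{j\le\Lambda\}}\Lambda\Big\},\quad
\nu_j=2^{-j}\beta_j,\quad
\alpha_j=\frac{2^{-j}\beta_j^2}Z,
\end{equation}
where $Z$ is chosen so that $\sum_j\alpha_j=1$. Level $j$ has window $s_j$, refresh probability $\nu_j$, and weight $\alpha_j$. It stores an anchor $y^j$, a momentum point $z^j$, and a correction $d^j$. The corrections $d^0,\dots,d^J$ estimate the successive terms of
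\begin{equation}\label{eq:telescope}
\nabla F(x)=[\nabla F(x)-\nabla F(y^1)]+\sum_{j=1}^{J-1}[\nabla F(y^j)-\nabla F(y^{j+1})]+\nabla F(y^J).
\end{equation}

\begin{algorithm}[t]
\caption{One stage of MS-SlimFL}\label{alg:stage}
\KwIn{model $\theta$, table $h$, base window $m$}
Draw i.i.d.\ levels $\ell_1,\dots,\ell_N\in\{0,\dots,J\}$ with $\Pr(\ell_t\ge j)=\nu_j$. Redraw the whole sequence until $\sum_t5(m+s_{\ell_t}\mathbf 1\{\ell_t\ge1\})\le150mN$\;
$y^j,z^j\leftarrow\theta$ for all $j$, and $d^j\leftarrow0$ for $1\le j<J$\;
$d^J\leftarrow\mathsf{Tab}(\theta;s_J)$, and save a copy $h^{\rm out}$ of the updated table\;
\For{$t=1,\dots,N$}{
$\bar y\leftarrow\sum_j\alpha_jy^j$,\quad $\bar z\leftarrow\sum_j\alpha_jz^j$,\quad $x\leftarrow(1-\eta)\bar y+\eta\bar z$\;
$d^0\leftarrow\mathsf{Diff}(x,y^1;s_0)$,\quad $g\leftarrow\sum_{j=0}^Jd^j$\;
$z\leftarrow(1-\eta)\bar z+\eta(x-g/\mu)$,\quad $y\leftarrow(1-\eta)\bar y+\eta z$\;
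$(y^j,z^j)\leftarrow(y,z)$ for $0\le j\le\ell_t$, and $d^j\leftarrow0$ for $1\le j<\ell_t$\;
\lIf{$1\le\ell_t<J$}{$d^{\ell_t}\leftarrow\mathsf{Diff}(y,y^{\ell_t+1};s_{\ell_t})$}
\lIf{$\ell_t=J$}{$d^J\leftarrow\mathsf{Tab}(y;s_J)$}
}
\KwOut{the average $\theta^{\rm out}$ of the $N$ values of $\bar y$, and the table $h^{\rm out}$}
\end{algorithm}

Algorithm~\ref{alg:stage} describes one stage. The levels are drawn from a seed shared by all parties. By Lemma~\ref{lem:stage} below, a stage lasts at most $C_0\sqrt\kappa\,m$ rounds for an absolute constant $C_0$. Given $T$ rounds, MS-SlimFL outputs $\theta_0$ if $T<60C_0\sqrt\kappa\,m_0$. Otherwise it runs three phases of at most $T/3$ rounds each.
\begin{enumerate}
\item With $s=\lfloor T/9\rfloor$, each device averages $Es$ queries at $\theta_0$ and uploads the result for $2s$ rounds as in a probe. These vectors form the first table. If any segment is missing, the server outputs $\theta_0$ and stops.
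\item Starting from $\theta_0$, it runs $\lfloor T/(3C_0\sqrt\kappa\,m_0)\rfloor$ stages with $m=m_0$.
\item It runs ten stages with each of $m=2m_0,4m_0,\dots,m_*$, where $m_*$ is the largest number $2^im_0$, $i\ge0$, not exceeding $T/(60C_0\sqrt\kappa)$.
\end{enumerate}
Each stage starts from the output of the previous one. The last model is the output $\hat\theta_T$. Neither $\delta$ nor $\Delta$ needs to be known.

\section{MS-SlimFL Convergence Analysis}\label{sec:5}
\subsection{Assumptions}
The conditions on the losses are those of~\cite{slimfl}, except that the local losses need only be convex.

\begin{assumption}[\textbf{$L$-smoothness}]\label{a1}
Each $F^k$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}
\begin{assumption}[\textbf{$\mu$-strong convexity}]\label{a2}
$F$ is $\mu$-strongly convex. Its minimizer is $\theta^*$, its minimum is $F^*$, and $F(\theta_0)-F^*\le\Delta$.
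\end{assumption}
\begin{assumption}[\textbf{Bounded local gradient variance}]\label{a3}
At every point, the oracle of device $k$ is unbiased with variance at most $\sigma_k^2$, and $\frac1K\sum_k\sigma_k^2\le\delta$.
\end{assumption}

It follows that each $f_k$ is convex and $L$-smooth. Also, $g^k$ is unbiased for $\nabla f_k$ and, by Jensen's inequality, has variance at most $\sigma_k^2$. Since $F$ is $w_2L$-smooth along the RH, the assumptions force $w_2L\ge\mu$, and we only consider such parameters. No bound is placed on the differences between devices.

\subsection{Convergence Analysis}
Define
\[
Q(a,a')=\frac1K\sum_k\|\nabla f_k(a)-\nabla f_k(a')\|^2,\qquad
U(h,a)=\frac1K\sum_k\|h_k-\nabla f_k(a)\|^2.
\]
The upper bound rests on two lemmas, proved in Appendix~\ref{app:A}.

\begin{lemma}[\textbf{Bounded probe variance}]\label{lem:probe}
Condition on everything that precedes a probe. Then $\mathsf{Diff}(a,a';s)$ has mean $\nabla F(a)-\nabla F(a')$, and $\mathsf{Tab}(a;s)$ has mean $\nabla F(a)$. Their variances are at most
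\[
\frac{\Gamma(s)}K\Big(Q(a,a')+\frac{2\delta}{Es}\Big)\quad\text{and}\quad
\frac{\Gamma(s)}K\Big(U(h,a)+\frac\delta{Es}\Big),
\]
respectively. If $s\ge7/r$, the table $h^+$ after $\mathsf{Tab}(a;s)$ satisfies $\EB U(h^+,a)\le\frac14U(h,a)+\frac{\delta}{Es}$.
\end{lemma}

\begin{lemma}[\textbf{Per-stage global model progress}]\label{lem:stage}
For $m\ge m_0$, let
\[
\gamma_m=\frac{6\eta^24^J}{\mu K},\qquad
\Phi_m(\theta,h)=F(\theta)-F^*+\gamma_mU(h,\theta),\qquad
b_m=\frac{\eta\,\delta\,\Gamma(m)}{\mu KEm}.
\]
There are absolute constants $C_0,C_1$ such that a stage lasts at most $5s_J+150mN\le C_0\sqrt\kappa\,m$ rounds and, for every input $(\theta,h)$,
\[
\EB\Phi_m(\theta^{\rm out},h^{\rm out})\le\tfrac34\Phi_m(\theta,h)+C_1b_m.
\]
\end{lemma}

The theorems are stated in terms of
\begin{gather*}
\mathcal N(T)=\frac\delta{\mu KET}\Big(1+\frac{\sqrt\kappa}{pT}\Big)\Big(1+\frac{\sqrt\kappa}{qT}\Big),\\
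\tau=\sqrt\kappa+\frac{1+\sqrt{\kappa/K}}{\min\{p,q\}},\qquad
\tilde\tau=\tau+\Lambda^2\sqrt{\frac\kappa{Kpq}}.
\end{gather*}
Note that $\tau\le\tilde\tau\le(1+\Lambda^2)\tau$ and $\Lambda=\mathcal O(\log K)$.

\begin{theorem}[\textbf{MS-SlimFL convergence}]\label{thm:upper}
Under Assumptions~\ref{a1}--\ref{a3}, for all $K\ge2$, $\kappa\ge2$, $E\ge1$, and $T\ge1$,
\begin{equation}\label{eq:upper}
\EB[F(\hat\theta_T)]-F^*\le C\mathcal N(T)+C\Delta e^{-cT/\tilde\tau}+C\Delta\min\{1,Ke^{-cpT}\}.
\end{equation}
\end{theorem}

For the converse, an \emph{algorithm} is any protocol whose messages, query points, and server output are measurable functions of shared randomness and of what the acting party has observed. It knows all parameters, and it accesses the losses only through queries. The $E$ queries of a round may be adaptive, so local SGD steps are covered. Messages may be of unlimited size, and the whole uplink message is delivered whenever the strong layer is decoded. These allowances only strengthen the result, which is proved in Appendix~\ref{app:B}.

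\begin{theorem}[\textbf{Converse}]\label{thm:lower}
Fix any values of the parameters with $K\ge2$ and $\kappa\ge2$. For every $T$-round algorithm, there is an instance of sufficiently large dimension that satisfies Assumptions~\ref{a1}--\ref{a3}, has $\mu$-strongly convex $F^k$, and on which the output $\hat\theta$ obeys
\begin{equation}\label{eq:lower}
\EB[F(\hat\theta)]-F^*\ge c\max\Big\{\min\{\Delta,\mathcal N(T)\},\ \
\min\Big\{1,\frac\kappa K\Big\}^4\Delta e^{-CT/\tau},\ \
\Delta\min\{1,K(1-p)^T\}\Big\}.
\end{equation}
\end{theorem}

\begin{corollary}[\textbf{Round complexity}]\label{cor}
Let $T_\varepsilon$ be the least number of rounds in which some algorithm has expected error at most $\varepsilon$ on all instances. Put
\[
n_\varepsilon=\frac{\delta}{\mu KE\varepsilon},\qquad
S_\varepsilon=n_\varepsilon+\Big(\frac{n_\varepsilon\sqrt\kappa}{\min\{p,q\}}\Big)^{1/2}+\Big(\frac{n_\varepsilon\kappa}{pq}\Big)^{1/3}.
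\]
For $0<\varepsilon\le c\Delta/K^8$,
\[
c\Big(\tau\log\frac\Delta\varepsilon+S_\varepsilon\Big)\le T_\varepsilon\le C\Big(\tilde\tau\log\frac\Delta\varepsilon+S_\varepsilon\Big).
\]
\end{corollary}
\begin{proof}
Up to a factor of two, $\mathcal N(T)/\varepsilon$ equals $n_\varepsilon/T+n_\varepsilon\sqrt\kappa/(rT^2)+n_\varepsilon\kappa/(pqT^3)$. Solve (\ref{eq:upper}) and (\ref{eq:lower}) for $T$ term by term, using $1/p\le\tau$. In the stated range of $\varepsilon$, both $\log(CK\Delta/\varepsilon)$ and $\log(c\Delta/(K^4\varepsilon))$ are of order $\log(\Delta/\varepsilon)$.
\end{proof}

\subsection{Several Insights of the Two Theorems}
\subsubsection{Gain over the SlimFL bound}
Let $q=E=1$ and $T\ge\kappa$. Since $w_1^2+w_2^2\ge1/2$, the noise part of (\ref{eq:old}) is at least $\frac{\kappa\delta}{\mu T}(\frac1{p_1}+\frac1{p_2})$. In contrast, $\mathcal N(T)\le4\delta/(\mu Kp_1T)$, and $\mathcal N(T)\le4\delta/(\mu KT)$ once $T\ge\sqrt\kappa/p_1$. Here $\Lambda=1$, so the time constant is also optimal up to an absolute factor.

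\subsubsection{No failure when the weak layer is lost}
Neither theorem involves $p_2$. The divergence of (\ref{eq:old}) as $p_2\to0$ comes from always placing the RH on the weak layer, and it disappears when the two segments take turns.

\subsubsection{Robustness to two poor links}
Let $\kappa\ge K$ and $p=q=K^{-1/2}$. Then (\ref{eq:adiana}) is of order $\sqrt{\kappa K}$. Repeating every message $s\le\sqrt K$ times turns it into $\sqrt\kappa(s+\sqrt K/s)$, which is still at least $\sqrt\kappa K^{1/4}$. MS-SlimFL has $\tilde\tau=\mathcal O(\sqrt\kappa\log^2K)$. More generally, for $\kappa\ge K$, the error-free time constant $\mathcal O(\sqrt\kappa)$ is attained when $r\ge\Lambda^2/\sqrt K$, and it is unattainable when $r\sqrt K\to0$.

\subsubsection{Three regimes of gradient noise}
The term $\mathcal N(T)$ decays as $T^{-3}$ until $T=\sqrt\kappa/\bar r$, and as $T^{-2}$ until $T=\sqrt\kappa/r$. Afterwards it is of order $\delta/(\mu KET)$, as if every sample reached the server. The product $pq$ matters only in the first regime.

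\subsubsection{Robustness to non-IID data}
No measure of dissimilarity enters (\ref{eq:upper}). Its last term is the cost of hearing every device once. This term is absent from (\ref{eq:old}), which idealizes the decoded sets. Theorem~\ref{thm:lower} shows that such a term is unavoidable when decoding is random.

\subsubsection{The remaining gap}
We have $\tilde\tau\le2\tau$ if any one of the following holds:
\[
\bar r\ge1/2,\qquad Kpq\ge\Lambda^4,\qquad \bar r/r\ge\Lambda^4,\qquad K\ge\Lambda^4\kappa.
\]
Outside these cases, the two time constants may differ by $\mathcal O(\log^2K)$, and we do not know the exact order. For $\kappa<K$, the prefactor $(\kappa/K)^4$ in (\ref{eq:lower}) is also unmatched, which is why Corollary~\ref{cor} is stated for small $\varepsilon$.

\section{Concluding Remarks}\label{sec:6}
We determined the optimal noise term for strongly convex slimmable FL over two unreliable links, and the optimal time constant up to a squared logarithm. Compared with SlimFL, the method needs a table of $K$ gradients at the server and, if the downlink is unreliable, two models per broadcast. The results are theoretical, and the absolute constants are large and not optimized. Closing the logarithmic gap and treating temporally correlated fading are left for future work.

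\appendices
\section{Proof of Theorem 1}\label{app:A}
Write $D(a,a')=F(a)-F(a')-\ip{\nabla F(a')}{a-a'}$. Every convex $L$-smooth function $f$ satisfies $\|\nabla f(a)-\nabla f(a')\|^2\le2L[f(a)-f(a')-\ip{\nabla f(a')}{a-a'}]$ \cite[Theorem~2.1.5]{nesterov}. Averaging over the devices gives, for all $a,a',x$,
\begin{equation}\label{eq:coco}
Q(a,x)\le2LD(a,x),\qquad Q(a,a')\le4L\big(D(a,x)+D(a',x)\big).
\end{equation}

\subsection{Proof of Lemma 1}
\begin{proof}
Let $Y_k$ be $\hat g^k(a)-\hat g^k(a')$ or $\hat g^k(a)-h_k$, according to the type of probe. We define $Y_k$ for every device, whether or not it computes this vector. The pairs $(\Omega_k,Y_k)$ are independent over $k$, $\Omega_k$ is independent of $Y_k$, and each entry of $\Omega_k$ equals one with probability $\pi=\pi(s)$. This gives the means. The variance is at most
\[
\frac1{K^2\pi^2}\sum_k\EB\|\Omega_k\odot Y_k\|^2=\frac1{K^2\pi}\sum_k\EB\|Y_k\|^2.
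\]
The two bounds follow from (\ref{eq:Gamma}), because each $\hat g^k$ has variance at most $\sigma_k^2/(Es)$ and the two batches are independent. Finally, each table entry is overwritten with probability $\pi$, so $\EB U(h^+,a)\le(1-\pi)U(h,a)+\delta/(Es)$. For $s\ge7/r$, we have $1/\pi\le\Gamma(s)\le(8/7)^2\le4/3$.
\end{proof}

\subsection{Properties of the Weights}
\begin{lemma}\label{lem:w}
Let $m\ge m_0$ and $\Gamma_j=\Gamma(s_j)$.
\begin{enumerate}
\item[(a)] The sequences $\nu_j$ and $\alpha_j$ are nonincreasing, $\nu_0=1$, and $\nu_J=2^{-J}\le2\alpha_J$.
\item[(b)] $\sum_j\alpha_j/\nu_j\le15$ and $\sum_j\nu_js_j\le15m$.
\item[(c)] $4^J\le2\min\{K,\kappa\}$ and $\Gamma_J\le4/3$.
\item[(d)] $\Gamma_j\le20K\alpha_j\alpha_{j+1}$ for $j<J$.
\item[(e)] $\sum_j\Gamma_j/(\alpha_js_j)\le103\,\Gamma(m)/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\beta_j\le1$ and $\beta_0=\beta_J=1$, so $1\le Z\le2$. Each of $2^{-j}\beta_j$ and $2^{-j}\beta_j^2$ is a maximum of three nonincreasing sequences. This proves (a). Part (b) follows from $\sum_j\beta_j\le2/(1-2^{-1/4})+2\le15$.

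If $J\ge2$, minimality of $J$ gives $rs_J<14$, and so $2^J\le\sqrt{\min\{K,\kappa\}}$. If $J=1$, then $4^J=4\le2\min\{K,\kappa\}$. Together with $s_J\ge7/r$, this proves (c).

For (d), note that $m\ge\max\{1,1/(r\sqrt K)\}$ implies $2^\Lambda m\ge1/\bar r$. Hence $1/(pqs_j^2)\le1/(rs_j)$ for $j\ge\Lambda$. Expand $\Gamma_j$, and use $1/(rs_j)\le2^{J-j}/7$, $2^{J-j}\ge2$, and $m^2\ge\Lambda^4/(Kpq)$:
\[
\Gamma_j\le1+\frac3{rs_j}+\frac{\mathbf 1\{j<\Lambda\}}{pqs_j^2}\le2^{J-j}+\mathbf 1\{j<\Lambda\}\frac{K4^{-j}}{\Lambda^4}.
\]
The second entry in the definition of $\beta_j$, together with (c), gives
\[
KZ^2\alpha_j\alpha_{j+1}\ge K2^{-J-j-1/2}\ge2^{J-j}/3.
\]
For $j<\Lambda$, the third entry gives $KZ^2\alpha_j\alpha_{j+1}\ge K4^{-j}/(2\Lambda^4)$. Thus $\Gamma_j\le5KZ^2\alpha_j\alpha_{j+1}$, which proves (d).

For (e), we have $rs_j\le\max\{2rm,14\}$. Keeping only the factor of $\Gamma$ that belongs to the weaker link,
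\[
\frac{\Gamma_j}{\Gamma(m)}\le2^{-j}\,\frac{1+rs_j}{1+rm}\le15\cdot2^{-j}.
\]
Also $1/(\alpha_js_j)=Z/(\beta_j^2m)\le2^{1+j/2}/m$, and $30/(1-2^{-1/2})\le103$.
\end{proof}

\subsection{Proof of Lemma 2}
\begin{proof}
The bound on the duration follows from line~1 of Algorithm~\ref{alg:stage} and Lemma~\ref{lem:w}(c). Write $\gamma=\gamma_m$ and $\epsilon_0=\kappa\eta^2=1/400$. Lemma~\ref{lem:w}(c) also gives
\begin{equation}\label{eq:gamma}
\gamma L\le12\epsilon_0,\qquad \frac{2\gamma\delta}{Es_J}=12\eta2^J\frac{\eta\delta}{\mu KEm}\le b_m.
\end{equation}
In Steps 1--4 the levels $\ell_t$ are i.i.d., with no redrawing. Fix an iteration, and consider the variables just after line~7. Define
\begin{gather*}
V(a,a')=F(a)-F^*+\tfrac\mu2\|a'-\theta^*\|^2,\\
V_j=V(y^j,z^j),\qquad D_j=D(y^j,x),\qquad R_j=\mu\|z-z^j\|^2.
\end{gather*}
Let $\bar V,\bar D,\bar R$ be the averages of these quantities with weights $\alpha_j$. Since $y-x=\eta(z-\bar z)$, Jensen's inequality gives
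\begin{equation}\label{eq:yx}
L\|y-x\|^2\le\epsilon_0\bar R.
\end{equation}

\emph{Step 1: the accelerated update.}
Let $e=g-\nabla F(x)$. The point $z$ minimizes the $\mu$-strongly convex quadratic
\[
u\mapsto\eta\ip gu+\frac{\eta\mu}2\|u-x\|^2+\frac{(1-\eta)\mu}2\sum_j\alpha_j\|u-z^j\|^2.
\]
Comparing its values at $z$ and $\theta^*$, and dropping the term in $\|z-x\|^2$, we get
\begin{equation}\label{eq:prox}
\eta\ip g{z-\theta^*}+\frac\mu2\|z-\theta^*\|^2\le\frac{\eta\mu}2\|x-\theta^*\|^2+\frac{(1-\eta)\mu}2\sum_j\alpha_j\|z^j-\theta^*\|^2-\frac{1-\eta}2\bar R.
\end{equation}
Let $l(u)=F(x)+\ip{\nabla F(x)}{u-x}$. Smoothness and (\ref{eq:yx}) give
\[
F(y)\le(1-\eta)\sum_j\alpha_jl(y^j)+\eta\,l(z)+\frac{\epsilon_0}2\bar R.
\]
Here $l(y^j)=F(y^j)-D_j$. Strong convexity gives $l(z)\le F^*-\frac\mu2\|x-\theta^*\|^2+\ip{g-e}{z-\theta^*}$. Combining these facts with (\ref{eq:prox}),
\begin{equation}\label{eq:one}
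V(y,z)\le(1-\eta)(\bar V-\bar D)-\frac{1-\eta-\epsilon_0}2\bar R-\eta\ip e{z-\theta^*}.
\end{equation}

\emph{Step 2: errors that persist over many iterations.}
Write $e=\sum_je_j$, where $e_j$ is $d^j$ minus the $j$-th term of (\ref{eq:telescope}). For $j\ge1$, the error $e_j$ may have influenced earlier iterations, so it need not be centered given the current iterate. We therefore pair it with $z^j$.

Condition on the whole sequence of levels, and consider the last time level $j\ge1$ was set. At that time $y^j$ and $z^j$ were fixed first. Then one of two things happened. Either $j<J$, $y^j=y^{j+1}$, and $d^j=0$, so that $e_j=0$; or $d^j$ came from a fresh probe. Since then, none of $y^j,z^j,d^j$ has changed. For $j<J$, neither has $y^{j+1}$, because refreshing a level also refreshes all lower levels. The correction $d^0$ always comes from a fresh probe.

Let $U$ be the value of $U(h,y^J)$ just before the most recent table probe. Applying Lemma~\ref{lem:probe} at the times of the probes, and then (\ref{eq:coco}), gives
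\begin{align}
\EB\ip{e_j}{z^j-\theta^*}&=0&&(0\le j\le J),\label{eq:orth}\\
\EB\|e_j\|^2&\le\frac{\Gamma_j}K\Big(4L\,\EB[D_j+D_{j+1}]+\frac{2\delta}{Es_j}\Big)&&(0\le j<J),\nonumber\\
\EB\|e_J\|^2&\le\frac{\Gamma_J}K\Big(\EB U+\frac{\delta}{Es_J}\Big).\nonumber
\end{align}
For $j=0$ we used $Q(x,y^1)\le2LD_1$. These relations remain valid after averaging over the levels.

By (\ref{eq:orth}) and Young's inequality,
\[
-\eta\,\EB\ip e{z-\theta^*}=-\eta\sum_j\EB\ip{e_j}{z-z^j}\le\frac14\EB\bar R+\sum_j\frac{\eta^2}{\mu\alpha_j}\EB\|e_j\|^2.
\]
We bound the last sum with Lemma~\ref{lem:w}. By (d) and (a), the terms containing $D_j$ total at most
\[
80\epsilon_0\sum_{j<J}\alpha_{j+1}\EB[D_j+D_{j+1}]\le160\epsilon_0\EB\bar D.
\]
By (a) and (c), the coefficient of $\EB U$ is at most $\frac83\eta^22^J/(\mu K)\le\gamma\nu_J/2$. By (e), the terms containing $\delta$ total at most $206\eta b_m$. Hence
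\begin{equation}\label{eq:err}
-\eta\,\EB\ip e{z-\theta^*}\le\frac14\EB\bar R+160\epsilon_0\EB\bar D+\frac{\gamma\nu_J}2\EB U+206\eta b_m.
\end{equation}

\emph{Step 3: the table.}
A prime denotes the value in the next iteration. The level $\ell_t$ is independent of all variables computed up to line~7. If $\ell_t<J$, then $U'=U$. If $\ell_t=J$, which has probability $\nu_J$, then
\[
U'=U(h,y)\le2U(h,y^J)+2Q(y^J,y),
\]
where $h$ is the current table. Lemma~\ref{lem:probe} gives $\EB U(h,y^J)\le\frac14\EB U+\delta/(Es_J)$. By (\ref{eq:coco}) and (\ref{eq:yx}),
\[
Q(y^J,y)\le2Q(y^J,x)+2L^2\|y-x\|^2\le4LD_J+2L\epsilon_0\bar R.
\]
Now use $\gamma L\le12\epsilon_0$, $\nu_J\le\min\{1,2\alpha_J\}$, and $2\gamma\nu_J\delta/(Es_J)\le12\eta b_m$. This yields
\begin{equation}\label{eq:table}
\gamma\,\EB[U'-U]\le-\frac{\gamma\nu_J}2\EB U+192\epsilon_0\EB\bar D+48\epsilon_0^2\EB\bar R+12\eta b_m.
\end{equation}

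\emph{Step 4: a potential for all levels.}
Let $\Psi=\sum_j(\alpha_j/\nu_j)V_j+\gamma U$. The pair at level $j$ is replaced by $(y,z)$ with probability $\nu_j$, so
\[
\EB[\Psi'-\Psi]=\EB[V(y,z)-\bar V]+\gamma\,\EB[U'-U].
\]
Insert (\ref{eq:one}), (\ref{eq:err}), and (\ref{eq:table}). The terms in $\EB U$ cancel. Since $\eta\le1/20$, the coefficients of $\EB\bar D$ and $\EB\bar R$ satisfy
\[
-(1-\eta)+352\epsilon_0<0,\qquad-\frac{1-\eta-\epsilon_0}2+\frac14+48\epsilon_0^2<0.
\]
Therefore $\EB[\Psi'-\Psi]\le-\eta\,\EB\bar V+218\eta b_m$.

Initially $\Psi\le30\Phi_m(\theta,h)$, by Lemma~\ref{lem:w}(b) and $V(\theta,\theta)\le2(F(\theta)-F^*)$. Moreover, $\Psi\ge0$ and $F(\bar y)-F^*\le\bar V$. Summing over the $N$ iterations and using convexity,
\[
\EB F(\theta^{\rm out})-F^*\le\frac{30\Phi_m(\theta,h)}{\eta N}+218b_m\le\frac1{10}\Phi_m(\theta,h)+218b_m.
\]

\emph{Step 5: the deadline and the output table.}
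By Lemma~\ref{lem:w}(b), the sum in line~1 has mean at most $75mN$. By Markov's inequality, redrawing amounts to conditioning on an event of probability at least $1/2$. The optimality gap is nonnegative, so the actual algorithm satisfies
\begin{equation}\label{eq:gapout}
\EB F(\theta^{\rm out})-F^*\le\tfrac15\Phi_m(\theta,h)+436b_m.
\end{equation}
The opening table probe does not depend on the levels. We have $U(h^{\rm out},\theta^{\rm out})\le2U(h^{\rm out},\theta)+2Q(\theta,\theta^{\rm out})$. Lemma~\ref{lem:probe} and (\ref{eq:coco}) with $x=\theta^*$ then give
\[
\EB U(h^{\rm out},\theta^{\rm out})\le\frac12U(h,\theta)+\frac{2\delta}{Es_J}+8L\big(F(\theta)-F^*+\EB F(\theta^{\rm out})-F^*\big).
\]
By (\ref{eq:gamma}), $8\gamma L\le1/4$, and so
\[
\EB\Phi_m(\theta^{\rm out},h^{\rm out})\le\tfrac54\big(\EB F(\theta^{\rm out})-F^*\big)+\tfrac12\Phi_m(\theta,h)+b_m.
\]
Inserting (\ref{eq:gapout}) proves the lemma with $C_1=546$.
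\end{proof}

\subsection{Completing the Proof of Theorem 1}
\begin{proof}
We have $\sqrt\kappa\,m_0\le14\tilde\tau$. If $T<60C_0\sqrt\kappa\,m_0$, the error is at most $\Delta$, which is covered by the second term of (\ref{eq:upper}). Assume the contrary from now on.

The first phase fails with probability at most $\min\{1,2K(1-p)^s\}$, where $s\ge T/18$. The error is then at most $\Delta$. This gives the last term of (\ref{eq:upper}).

Condition on success, which is independent of the samples and of later channels. Since $s\ge s_J$ for $m=m_0$, (\ref{eq:gamma}) shows that initially $\EB\Phi_{m_0}\le\Delta+b_{m_0}$. The second phase has $n\ge cT/\tilde\tau$ stages. We claim that after the last stage with base window $m$,
\begin{equation}\label{eq:ind}
\EB\Phi_m\le(3/4)^n\Delta+(8C_1+1)b_m.
\end{equation}
For $m=m_0$, this follows by iterating Lemma~\ref{lem:stage}. When $m$ doubles, $J$ does not increase, so $\Phi_{2m}\le\Phi_m$. Also $b_m\le8b_{2m}$. Since $(3/4)^{10}\le1/16$, ten more stages leave an expected potential of at most $\frac1{16}\EB\Phi_m+4C_1b_{2m}$. This proves (\ref{eq:ind}) by induction.

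Finally, $m_*\ge T/(120C_0\sqrt\kappa)$, so
\[
b_{m_*}\le C\,\frac{\delta\,\Gamma(T/\sqrt\kappa)}{\mu KET}=C\mathcal N(T).
\]
As $F(\hat\theta_T)-F^*\le\Phi_{m_*}$, the theorem follows.
\end{proof}

\section{Proof of Theorem 2}\label{app:B}
Symbols introduced here are local to this appendix. By translation, let $\theta_0=0$. Write $\theta=(x,x')\in\mathbb R^d\times\mathbb R^d$ for the two segments. We take
\[
F^k(\theta)=H_k(x)+\tfrac L2\|x'\|^2,
\]
where $H_k$ is $L$-smooth and $\mu$-strongly convex, and the gradient in $x'$ is exact. Then $F(\theta)=H(x)+\frac{w_2L}2\|x'\|^2$ with $H=\frac1K\sum_kH_k$. This function is $\mu$-strongly convex because $w_2L\ge\mu$. A query amounts to one stochastic gradient of $H_k$. It therefore suffices to bound $H(\hat x)-\min H$ from below, where $\hat x$ is the LH of the output. We use random instances, since a bound on the average error holds for at least one of them.

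\subsection{A Chain Shared among the Devices}
Consider links $1,\dots,M$. Device $k$ holds a set $I_k$ of links, no two of which are consecutive. Each link is held by exactly $\omega K$ devices. We use two assignments.
\begin{itemize}
\item \emph{Alternating:} $\lfloor K/2\rfloor$ devices hold the odd links, and another $\lfloor K/2\rfloor$ hold the even links. Here $\omega\ge1/3$.
\item \emph{Cyclic:} device $k$ holds the links $i\equiv k\pmod K$. Here $\omega=1/K$.
\end{itemize}
Define $\lambda\in(0,1)$ by the first equation below. The inequality follows because $(1-\lambda)^2/\lambda=4\sinh^2(\frac12\ln\lambda)\ge\ln^2\lambda$.
\begin{equation}\label{eq:lambda}
\frac{(1-\lambda)^2}\lambda=\frac8{\omega\kappa},\qquad\ln\frac1\lambda\le\sqrt{\frac8{\omega\kappa}}.
\end{equation}
Choose $M>T$ with $\lambda^{2(M-T)}\le1/2$. Given $\Delta_0\in(0,\Delta]$, define $A>0$ by $\mu A^2/(1-\lambda)=\Delta_0$. Let $u_0,\dots,u_M$ be a uniformly random orthonormal system in $\mathbb R^d$, and put
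\begin{gather*}
a_i=A\lambda^i,\qquad x^*=\sum_{i=0}^Ma_iu_i,\qquad v_i=\frac{u_{i-1}-u_i}{\sqrt2},\qquad G_i=\frac{\sqrt2\mu}\omega\sum_{j=i}^Ma_j,\\
b=\mu\sum_{j=0}^Ma_j,\qquad\epsilon=\tfrac12\ip{v_M}{x^*},\qquad R=\|x^*\|+\frac2L\sum_{i=1}^MG_i,\qquad\vartheta=\frac{\min\{\epsilon,a_M\}}{3R}.
\end{gather*}
None of these scalars depends on $d$ or on the $u_i$. For $j\ge0$, define
\begin{equation}\label{eq:hard}
H_k^j(x)=\frac\mu2\|x\|^2-b\ip{u_0}x+\min_{\|y\|\le R}\Big\{\sum_{i\in I_k,\,i\le j}G_i\big(\ip{v_i}y-\epsilon\big)_++\frac L4\|y-x\|^2\Big\},
\end{equation}
and let $H_k=H_k^M$. The function $H_k^j$ depends only on $u_0,\dots,u_j$.

The minimum in (\ref{eq:hard}) is the Moreau envelope of a proper closed convex function. It is therefore convex and $L/2$-smooth, with gradient $\frac L2(x-y)$, where $y$ is the minimizer \cite[Ch.~12]{bc}. As $\kappa\ge2$, $H_k$ is $L$-smooth and $\mu$-strongly convex. Finally, let
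\[
\prog(x)=\max\big(\{0\}\cup\{1\le i\le M:|\ip{u_i}x|>\vartheta\|x\|\}\big).
\]

\begin{lemma}\label{lem:chain}
The following statements hold.
\begin{enumerate}
\item[(a)] $x^*$ minimizes $H$, and $H(0)-H(x^*)\le\Delta_0$.
\item[(b)] If $\prog(x)\le n\le T$, then $H(x)-H(x^*)\ge\Delta_0\lambda^{2n+2}/32$.
\item[(c)] If $\prog(x)=j$, then $\nabla H_k(x)=\nabla H_k^{j+1}(x)$.
\item[(d)] For all $x$ and $j$, $\|\nabla H_k^{j+1}(x)-\nabla H_k^j(x)\|\le G_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By (\ref{eq:lambda}),
\[
\frac{2G_i}L\le\frac{2\sqrt2\,a_i}{\omega\kappa(1-\lambda)}=\frac{a_i(1-\lambda)}{2\sqrt2\,\lambda}=\frac12\ip{v_i}{x^*}.
\]
The vectors $v_i$, $i\in I_k$, are orthonormal. Thus $y=x^*-\frac2L\sum_{i\in I_k}G_iv_i$ satisfies $\|y\|\le R$ and $\ip{v_i}y\ge\epsilon$ for $i\in I_k$. It meets the optimality condition in (\ref{eq:hard}) at $x=x^*$ and $j=M$. Hence
\[
\nabla H(x^*)=\mu x^*-bu_0+\omega\sum_{i=1}^MG_iv_i=0,
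\]
as one checks from the coefficient of each $u_i$. Also $H(0)=0$ and $H(x^*)\ge-bA\ge-\Delta_0$.

(b) Project $x$ onto the ball of radius $R$ around the origin. The projection $\tilde x$ is a multiple of $x$ and is no farther from $x^*$. For $i>n$, we have $|\ip{u_i}{\tilde x}|\le\vartheta R\le a_i/2$. Therefore
\[
H(x)-H(x^*)\ge\frac\mu2\|\tilde x-x^*\|^2\ge\frac\mu8\sum_{i=n+1}^Ma_i^2\ge\frac{\mu A^2\lambda^{2n+2}}{16(1-\lambda^2)}\ge\frac{\Delta_0\lambda^{2n+2}}{32}.
\]

(c) Let $y$ be the minimizer in the definition of $H_k^{j+1}(x)$. The Karush--Kuhn--Tucker conditions give
\[
y=t\Big(x-\frac2L\sum_{i\in I_k,\,i\le j+1}g_iv_i\Big),\qquad0<t\le1,\quad0\le g_i\le G_i.
\]
In particular, $t\|x\|\le2R$. For $i\in I_k$ with $i\ge j+2$, orthogonality gives
\[
\ip{v_i}y=t\ip{v_i}x\le\sqrt2\,\vartheta t\|x\|\le\epsilon.
\]
The omitted terms are nonnegative and vanish at $y$. So $y$ is also the minimizer for $H_k(x)$, and the gradients agree.

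(d) The two inner objectives are $L/2$-strongly convex and differ by a $G_1$-Lipschitz function. Adding the strong convexity inequalities at their minimizers $y,y'$ gives $\frac L2\|y-y'\|^2\le G_1\|y-y'\|$, which is the claim.
\end{proof}

Fix $\rho\in(0,1]$. Device $k$'s oracle answers a query at $x$, with $j=\prog(x)$, by
\begin{equation}\label{eq:oracle}
\nabla H_k^j(x)+\frac\xi\rho\big(\nabla H_k^{j+1}(x)-\nabla H_k^j(x)\big),
\end{equation}
where $\xi$ is a fresh Bernoulli$(\rho)$ coin. By Lemma~\ref{lem:chain}(c,d), the answer is unbiased and has variance at most $G_1^2(1/\rho-1)$.

\subsection{How Fast the Chain Can Be Learned}
We may assume that each device makes exactly $E$ queries per round. Give every party a counter, initially zero. When a message is decoded, the receiver's counter becomes the maximum of its own and the sender's. When device $k$ has counter $n$ with $n+1\in I_k$, and makes a query with $\xi=1$, its counter becomes $n+1$. The counters depend only on the channel outcomes and the coins. Let $n_T$ be the server's final counter.

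If $n\ge1$ and $n+1\in I_k$, then $n\notin I_k$. So device $k$ can move from $n$ to $n+1$ by a query only after receiving the value $n$ from the server. It follows that no device is more than one ahead of the server. The server thus gains at most one per round, and $n_T\le T$.

\begin{lemma}\label{lem:hide}
For sufficiently large $d$, every algorithm satisfies
\[
\EB[H(\hat x)-H(x^*)]\ge\frac{\Delta_0}{43}\,\EB\lambda^{2n_T+2}.
\]
\end{lemma}
\begin{proof}
Condition on the channel outcomes, the coins, and the algorithm's randomness. The counters are now fixed, and the law of the $u_i$ is unchanged.

Consider a modified run. A query from a device with counter $n$ is answered by (\ref{eq:oracle}), but with $j$ computed using only the indices $i\le n$ in the definition of $\prog$. This answer depends only on $u_0,\dots,u_n$, unless $j=n$, $\xi=1$, and $n+1\in I_k$. In that case it also depends on $u_{n+1}$, and the counter increases. By induction, everything observed in the modified run by a party with counter $n$ is a function of $u_0,\dots,u_n$.

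Given $u_0,\dots,u_n$, each $u_i$ with $i>n$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. For a point $x$ chosen by such a party, the conditional mean of $\ip{u_i}x^2$ is thus at most $\|x\|^2/(d-M)$. By Markov's inequality,
\[
\Pr(\prog(x)>n)\le\frac M{\vartheta^2(d-M)}.
\]
There are $KET$ queries and one output. For large $d$, with probability at least $3/4$, none of these points has $\prog$ above the counter of the party that chose it. On this event the modified and true runs coincide, and $\prog(\hat x)\le n_T$. Apply Lemma~\ref{lem:chain}(b) and remove the conditioning.
\end{proof}

\begin{lemma}\label{lem:slow}
Suppose that a real number $m>0$ satisfies
\begin{equation}\label{eq:slow}
\omega K\min\{1,qm\}\min\{1,\rho Em\}\min\{1,pm\}\le\tfrac18.
\end{equation}
Then $\EB\lambda^{2n_T+2}\ge\frac34\lambda^{4T/m+4}$.
\end{lemma}
\begin{proof}
Suppose that the server's counter reaches $n\ge1$ at the end of round $t$. Call the passage to $n+1$ \emph{fast} if it is completed within $m$ further rounds. A fast passage requires some holder of link $n+1$ to have a downlink success, a coin $\xi=1$, and an uplink success in rounds $t+1,\dots,t+\lfloor m\rfloor$. These three events are independent of each other and of the past. By a union bound and (\ref{eq:slow}), the passage is fast with probability at most $1/8$.

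Let $n_*=\lceil2T/m\rceil$. If $n_T>n_*$, the passages starting from $1,\dots,n_*$ are all completed within $T$ rounds. At most $T/m\le n_*/2$ of them are not fast, so at least $n_*/2$ are fast. The expected number of fast passages among them is at most $n_*/8$. Hence $\Pr(n_T>n_*)\le1/4$, and the claim follows.
\end{proof}

\subsection{Completing the Proof of Theorem 2}
\begin{proof}
We treat the three terms of (\ref{eq:lower}) separately.

\emph{The noise term.} Assume $\delta>0$. Use the alternating assignment, and set
\[
m=\frac T{\sqrt\kappa},\qquad\hat\pi=\min\{1,pm\}\min\{1,qm\},\qquad\frac1\rho=\max\{1,8KEm\hat\pi\}.
\]
Then (\ref{eq:slow}) holds. By (\ref{eq:lambda}), $\lambda^2/(1-\lambda)\le\sqrt\lambda/(1-\lambda)=\sqrt{\omega\kappa/8}$. Since $\omega\ge1/3$,
\[
G_1^2\le\frac{2\mu\Delta_0\lambda^2}{\omega^2(1-\lambda)}\le4\mu\sqrt\kappa\,\Delta_0.
\]
The oracle variance is therefore at most $32\mu KET\hat\pi\Delta_0$. Assumption~\ref{a3} holds with
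\[
\Delta_0=\min\Big\{\Delta,\frac\delta{32\mu KET\hat\pi}\Big\}\ge\frac1{128}\min\{\Delta,\mathcal N(T)\},
\]
where we used $\hat\pi\le4/\Gamma(m)$. By Lemmas~\ref{lem:hide} and~\ref{lem:slow}, the error is at least $c\Delta_0\lambda^{4\sqrt\kappa+4}$. By (\ref{eq:lambda}), this power of $\lambda$ is bounded below by an absolute constant.

\emph{The transient.} Take $\rho=1$, so that the oracle is exact, and $\Delta_0=\Delta$. With the alternating assignment, Lemma~\ref{lem:hide}, $n_T\le T$, and (\ref{eq:lambda}) give the lower bound
\begin{equation}\label{eq:sqrtk}
c\Delta e^{-CT/\sqrt\kappa}.
\end{equation}

Suppose that $\kappa\ge K$. With the cyclic assignment, $m=1/(8r)$ satisfies (\ref{eq:slow}), and $\ln(1/\lambda)\le\sqrt{8K/\kappa}$. Lemmas~\ref{lem:hide} and~\ref{lem:slow} give the lower bound $c\Delta\exp(-CrT\sqrt{K/\kappa})$. Since $\tau\le3\max\{\sqrt\kappa,\sqrt{\kappa/K}/r\}$, the larger of this bound and (\ref{eq:sqrtk}) is at least $c\Delta e^{-CT/\tau}$.

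Suppose that $\kappa<K$, so that $\tau\le\sqrt\kappa+2/r$. If $r>1/2$, then (\ref{eq:sqrtk}) suffices. Otherwise, use the cyclic assignment. With probability $(1-r)^T\ge e^{-2rT}$, the weaker channel of the only holder of link~$2$ fails in every round, and then $n_T\le1$. By (\ref{eq:lambda}), $1/\lambda\le2+8K/\kappa\le10K/\kappa$. Lemma~\ref{lem:hide} gives the lower bound $c(\kappa/K)^4\Delta e^{-2rT}$. Together with (\ref{eq:sqrtk}), this proves the second term.

\emph{The unheard device.} Use exact gradients of
\[
H_k(x)=\frac\mu2\|x\|^2-b_kx_1,\qquad b_k=\sigma\sqrt{2\mu\Delta}+W_k-\frac1K\sum_{l=1}^KW_l.
\]
Here $\sigma$ is a uniform random sign, and the $W_k$ are independent centered Gaussians of variance $v$. The average $H$ depends only on $\sigma$, and its initial gap is $\Delta$. At any point, the gaps for the two signs sum to at least $2\Delta$.

Condition on channel outcomes in which some device $k_0$ is never decoded. The output then depends on the instance only through $(b_k)_{k\ne k_0}$. Given $\sigma$, this vector is Gaussian. Its mean does not depend on $v$, and its covariance $v(I_{K-1}-\mathbf 1\mathbf 1^\top/K)$ is nonsingular. For large $v$, its laws under the two signs are thus within total variation distance $1/2$. The conditional expected gap is then at least $\Delta/2$. Such a device exists with probability
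\[
1-\big(1-(1-p)^T\big)^K\ge\tfrac12\min\{1,K(1-p)^T\}.
\]
This proves the last term and completes the proof.
\end{proof}

\end{document}
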